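# The Cost of a Small Exploration Basis: Oracle Complexity of Volumetric Spanners

Claude

*Autonomous unpublished manuscript*

## Abstract

Every convex body in $\mathbb R^d$ has a volumetric spanner of $O(d)$ points, but the known constructions need an explicit list of candidates. For bodies given by oracles, Hazan, Karnin and Meka allow the spanner to miss an $\varepsilon$ fraction of a log-concave distribution, and show that $O(d+\log^2(1/\varepsilon))$ random points suffice.

We determine the cost of removing the second term. With $q=\min\{\log(1/\varepsilon),d\}$ above a constant multiple of $\sqrt d$, a spanner of linear size takes $(ed/q)^{\Theta(q^2/d)}$ oracle calls. Polynomially many calls therefore give linear size exactly when $\log(1/\varepsilon)=O(\sqrt d)$, the range in which random sampling already does. The lower bound allows optimization, separation, and sampling from any log-concave reweighting of the body. The matching algorithm uses stochastic localization to find heavy-tailed directions.

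## 1 Introduction

A learner who observes a linear function through noise must decide where to measure it. She would like a short list of actions whose measurements determine the function everywhere, with no increase in variance. Such a list is a *volumetric spanner*, a notion introduced by Hazan, Karnin and Meka [HKM13] as a low-variance counterpart of the barycentric spanners of [AK08].

Small spanners always exist. Every compact set in $\mathbb R^d$ has one of size $12d$ [HKM13], and for an explicit finite set local search finds one of size $3d$ [BMV23]. Decision sets in learning, however, are usually given by an oracle. For these, [HKM13] relax the definition so that a set of probability $\varepsilon$ may be left uncovered. They prove that $O(d+\log^2(1/\varepsilon))$ independent samples form such a spanner.

This leaves a gap between what exists and what can be found. At $\varepsilon=e^{-d}$ sampling uses $d^2$ points, although $O(d)$ suffice. One might suspect that the loss comes from choosing the points blindly. We show that, up to a logarithm, every efficient oracle algorithm suffers the same loss. We also find the order of the exponent in the cost of avoiding it.

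**Bandit Linear Optimization.** The bandit algorithm of [HKM13] uses two bases together. One is a sampled spanner with $\log(1/\varepsilon)=4\sqrt d+\log 2T$, where $T$ is the horizon. The other is a barycentric spanner, whose ellipsoid covers the body after a dilation by $2\sqrt d$. Our results show that both choices are at the limit for efficiently computable bases of linear size. The first $\sqrt d$ cannot be raised by more than a constant factor, and the second cannot be lowered by more than a factor $O(\sqrt{\log d})$.

### 1.1 Exact and Approximate Volumetric Spanners

For a multiset $S=\{v_1,\dots,v_s\}\subset\mathbb R^d$ let
$$\mathcal E(S)=\Big\{\sum_i\alpha_iv_i:\ \sum_i\alpha_i^2\le1\Big\},$$
and let $\|\cdot\|_{\mathcal E(S)}$ be its Minkowski functional. If $S$ spans $\mathbb R^d$, then $\|x\|^2_{\mathcal E(S)}=x^\top(\sum_iv_iv_i^\top)^{-1}x$.

**Definition 1.1 ([HKM13]).** Let $\mathcal K$ be a convex body, $p$ a distribution on it, and $S\subseteq\mathcal K$. Then $S$ is

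- a *volumetric spanner* if $\mathcal K\subseteq\mathcal E(S)$;
- a *$\rho$-ratio-volumetric spanner* if $\mathcal K\subseteq\rho\,\mathcal E(S)$;
- a *$(p,\varepsilon)$-exp-volumetric spanner* if $\Pr_{x\sim p}[\|x\|_{\mathcal E(S)}\ge\theta]\le\varepsilon^{\theta}$ for all $\theta>1$.

The last bound is misprinted as $\varepsilon^{-\theta}$ in [HKM13]; their proof gives $\varepsilon^\theta$. Letting $\theta\downarrow1$ shows that an exp-volumetric spanner has $p(\mathcal E(S))\ge1-\varepsilon$.

Throughout, $p$ has a log-concave density, $0\le\varepsilon\le1/e$, and
$$q=\min\{\log(1/\varepsilon),\,d\},\qquad \ell=\log(ed/q).$$

### 1.2 The Oracle Complexity of Volumetric Spanners

**Definition 1.2.** An *oracle algorithm* is a randomized algorithm that accesses $(\mathcal K,p)$ by adaptive calls of three kinds.

- $\mathrm{OPT}(y)$ returns a maximizer of $\langle y,\cdot\rangle$ over $\mathcal K$.
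- $\mathrm{SEP}(x)$ confirms that $x\in\mathcal K$, or returns a half-space that contains $\mathcal K$ and not $x$.
- $\mathrm{SAMPLE}(f)$, for a log-concave $f:\mathbb R^d\to(0,\infty)$, returns a fresh sample from the density proportional to $fp$.

The algorithm must work with any valid oracles. Its output need not consist of oracle answers.

The choice $f=1$ samples from $p$, and exponential $f$ gives the distributions maintained by the bandit algorithm. Our main result is the following. Here $C_0$ is a sufficiently large universal constant.

**Theorem 1.1.** *Fix an integer $L\ge C_0$. For large $d$ and $q\ge64\sqrt{Ld}$, the worst-case number of calls needed to construct a $(p,\varepsilon)$-exp-volumetric spanner of size at most $Ld$, with probability at least $1/2$, is*
$$\left(\frac{ed}{q}\right)^{\Theta(q^2/d)}.$$
*The implied constants depend only on $L$.*

We derive it from two bounds that cover larger sizes too. The lower bound needs only uniform distributions, and only the requirement at $\theta=1$.

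**Theorem 1.2.** *Let $d\le s\le q^2/4096$. Suppose an algorithm makes at most $Q$ calls and, for the uniform distribution $p$ on any origin-symmetric convex body $\mathcal K$, outputs with probability at least $1/2$ a multiset $S\subseteq\mathcal K$ with $|S|\le s$ and $p(\mathcal E(S))\ge1-\varepsilon$. Then, for a universal $c>0$,*
$$Q+1\ \ge\ \frac1{16}\exp\left(c\,\frac{q^2}{s}\Big(1+\frac ds\,\ell\Big)\right).$$

**Theorem 1.3.** *Let $s\ge C_0d$. For every convex body $\mathcal K$ and log-concave $p$ on it, Algorithm 2 outputs a $(p,\varepsilon)$-exp-volumetric spanner of size at most $s$ with probability at least $3/4$. It uses*
$$\operatorname{poly}(s)\cdot\exp\big(O(q^2\ell/s)\big)$$
*oracle calls and $d\times d$ matrix operations. If $\varepsilon<e^{-d}$, the guarantee is an exact volumetric spanner.*

**Corollary 1.1.** *With $\operatorname{poly}(d)$ calls:*

1. *Exp-volumetric spanners of size $O(d)$ can be constructed if and only if $\log(1/\varepsilon)=O(\sqrt d)$.*
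2. *For every $\varepsilon$, the best achievable size is between $\Omega(d+q^2/\log d)$ and $O(d+q^2)$.*
3. *The best achievable size of an exact spanner is $\Theta(d^2/\log d)$. A $\rho$-ratio spanner of size $s$, with $\rho\ge1$, requires $s\rho^2=\Omega(d^2/\log d)$.*

The lower bound hides a spike in a convex body. Attaching a random spike to a ball is the classical way to show that the diameter is hard to approximate, and random directions give the matching algorithm [BGK+01]. Our case $\varepsilon=0$ is an adaptation of that work. For $\varepsilon>0$ the spike must carry mass and still escape a sampler. The ball also gives only the exponent $q^2/s$, which cannot locate the threshold in item 1. We gain the factor $\ell$ by cutting the spiked ball with a cross-polytope and pointing the spike in a sparse direction.

For the upper bound, random directions cost $\exp(\Omega(d^2/s))$ whatever the value of $\varepsilon$. We draw directions from the large eigenspaces of the covariance of a random Gaussian tilt of $p$. These tilts are the stochastic localization of [Eld13, LV17]. Our analysis uses Letwin's third-moment bound [Let26] and a technique of Guan [Gua24]. The outer loop is the determinant local search of [BMV23].

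The closest geometric result is the recent covering estimate for $L_q$-centroid bodies in [RH26, Theorem 7.1]. For an isotropic measure, it covers that body by $\exp(O(\frac{q^2}{s}\log(e+\frac{ds}{q^2})))$ balls of radius $\sqrt s$. At $s=\Theta(d)$ this is the exponent of Theorem 1.1. That estimate bounds the size of a net, while we need a cheap procedure that generates the directions, and our proof does not use it.

### 1.3 Structure of the paper

Section 2 collects the tools we use. Section 3 proves the lower bound, and can be read on its own. Section 4 shows how to find heavy-tailed directions. Section 5 turns them into a spanner and completes the proofs. An eigenvalue estimate is deferred to Appendix A.

## 2 Preliminaries

Our notation is as follows.

- $|x|$ is the Euclidean norm, and $B$ and $B_1$ are the unit balls of $\ell_2^d$ and $\ell_1^d$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.
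- $\|Z\|_r=(\mathbf E|Z|^r)^{1/r}$. For a random vector $X$, $\sigma_r(X)=\max_{|u|=1}\|\langle u,X\rangle\|_r$.
- $C,c>0$ are universal constants that may change between occurrences. Numbered constants stay fixed.
- $D(\nu\|\mu)$ is relative entropy. We also write it with random vectors in place of their laws.

### 2.1 Log-concave Distributions and Measure Concentration

The first three results do not require $X$ to be centered.

**Theorem 2.1 (Borell; see [BGVV14, Theorem 2.4.6]).** *If $X$ is log-concave and $1\le r\le r'$, then $\|\langle u,X\rangle\|_{r'}\le C\frac{r'}{r}\|\langle u,X\rangle\|_r$ for all $u$.*

**Theorem 2.2 (Paouris; see [ALL+14, Theorem 2]).** *If $X$ is log-concave and $r\ge1$, then $(\mathbf E|X|^r)^{1/r}\le C(\mathbf E|X|+\sigma_r(X))$.*

**Theorem 2.3 ([Oli16] with Theorem 2.1; compare [HKM13, Corollary 2.1]).** *If $X_1,\dots,X_m$ are independent copies of a log-concave $X$ in $\mathbb R^d$ and $m\ge Cd$, then $\sum_iX_iX_i^\top\succeq\frac m2\mathbf E XX^\top$ with probability at least $9/10$.*

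**Theorem 2.4 ([Let26, Theorem 1.2 and the proof of Theorem 1.1]).** *If $Z$ is log-concave with mean zero and identity covariance, then $\|\mathbf E\langle v,Z\rangle ZZ^\top\|_F^2\le8|v|^2$ for all $v$.*

**Theorem 2.5 ([McC97]; see [AGS08, Theorem 9.4.10]).** *Let $X$ be log-concave, and let $(X,X')$ be an optimal coupling for the quadratic cost. Then $D((1-\tau)X+\tau X'\,\|\,X)\le\tau D(X'\|X)$ for $\tau\in[0,1]$.*

We also use the variational inequality $\mathbf E_\nu F\le D(\nu\|\mu)+\log\mathbf E_\mu e^F$. For an event $E$, taking $F=\mathbf 1_E\log(1/\mu(E))$ gives
$$\mu(E)\ge\exp\left(-\frac{D(\nu\|\mu)+\log2}{\nu(E)}\right).\tag{1}$$

### 2.2 Gaussian Tilts

Let $\mu$ have a compactly supported log-concave density, and fix $t>0$. For $y\in\mathbb R^d$ define the probability measure
$$\mu_y(dx)\propto e^{\langle y,x\rangle-t|x|^2/2}\mu(dx),$$
with mean $a(y)$ and covariance $A(y)$. If $X\sim\mu$ and $G$ is an independent standard Gaussian vector, then $\mu_y$ is the law of $X$ given $tX+\sqrt tG=y$.

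**Lemma 2.1.** *For all $y,y'$, unit vectors $u$ and probability measures $\nu$:*

1. *$\nabla a(y)=A(y)$ and $0\preceq A(y)\preceq I/t$.*
2. *$\mathbf E_{x\sim\nu}\langle u,x-a(y)\rangle\le\sqrt{2D(\nu\|\mu_y)/t}$.*
3. *$\|A(y)-A(y')\|_F^2\le8|y-y'|^2/t^3$.*

*Proof.* The identity in item 1 follows by differentiation, and the upper bound is the Brascamp–Lieb inequality [BL76].

The function $\theta\mapsto\log\mathbf E_{\mu_y}e^{\theta\langle u,x-a(y)\rangle}$ vanishes at $0$ together with its derivative. Its second derivative is $u^\top A(y+\theta u)u\le1/t$, so it is at most $\theta^2/(2t)$. The variational inequality, optimized over $\theta$, gives item 2.

For item 3, write $x\sim\mu_y$ as $a+A^{1/2}Z$. The derivative of $A$ in direction $v$ is $A^{1/2}\,\mathbf E[\langle A^{1/2}v,Z\rangle ZZ^\top]\,A^{1/2}$. By Theorem 2.4 its Frobenius norm is at most $\sqrt8\,\|A\|^{3/2}|v|$. ∎

For a typical tilt, few eigenvalues are large. The proof is in Appendix A.

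**Lemma 2.2.** *There is a universal $c>0$ such that, if $\operatorname{Cov}(\mu)\preceq I$ and $t\le c$, the expected number of eigenvalues of $A(tX+\sqrt tG)$ that are at least $3$ is at most $de^{-c/t}$.*

### 2.3 Barycentric Spanners

**Theorem 2.6 ([AK08, Proposition 2.5]).** *With $O(d^2\log d)$ calls to $\mathrm{OPT}$ one can find $d$ points of a convex body $\mathcal K$ that express every point of $\mathcal K$ with coefficients in $[-2,2]$.*

## 3 Lower Bounds for Volumetric Spanners

In this section we prove Theorem 1.2. We first give a general criterion, and then apply it to two families of bodies.

### 3.1 Hidden Spikes

Let $P$ be a closed symmetric convex set with nonempty interior, and let $0<\delta<1$. For a unit vector $u$ put
$$\mathcal K_0=P\cap B,\qquad \mathcal K_u=P\cap\operatorname{conv}\big(B\cup\{\pm u/\delta\}\big).$$
Then $\mathcal K_0\subseteq\mathcal K_u$, and
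$$\mathcal K_u\text{ and }\mathcal K_0\text{ coincide on the slab }\{|\langle x,u\rangle|\le\delta\}.\tag{2}$$
Indeed, let $x\in\mathcal K_u$ have $|x|>1$. Evaluating the support function of the convex hull at $x$ gives $|x|^2\le\max\{|x|,|\langle x,u\rangle|/\delta\}$. Hence $|\langle x,u\rangle|>\delta$.

A sampler could try to steer mass into the spikes. The next lemma shows that it can do so only if it already puts mass near them in $\mathcal K_0$.

**Lemma 3.1.** *Let $f>0$ be log-concave, and let $\nu_0,\nu_u$ have densities proportional to $f$ on $\mathcal K_0,\mathcal K_u$. Their total variation distance is at most $3w$, where $w=\nu_0(|\langle x,u\rangle|\ge\delta/3)$.*

*Proof.* We may assume $w\le1/3$ and $\int_{\mathcal K_0}f=1$. For $j\in\mathbb Z$ let $m_j$ be the integral of $f$ over
$$\mathcal K_u\cap\{|\langle x,u\rangle-2j\delta/3|\le\delta/3\}.$$
By Prékopa's theorem this is a log-concave function of the real parameter $j$. By (2), $m_0=1-w$ and $m_1+m_{-1}\le w$.

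Thus $m_{\pm1}\le m_0/2$, and log-concavity gives $m_{\pm j}\le2^{1-j}m_{\pm1}$ for $j\ge1$. Using (2) again,
$$\int_{\mathcal K_u\setminus\mathcal K_0}f\le\sum_{|j|\ge2}m_j\le w.$$
This integral bounds the total variation distance. ∎

**Lemma 3.2.** *Let $u$ be a random unit vector with $\mathbf Euu^\top\preceq\frac2dI$, and set*
$$h=4\sqrt{s/d},\qquad \eta=\sup_{|x|\le1}\Pr\big[|\langle x,u\rangle|\ge\delta/3\big].$$
*Suppose every $\mathcal K_u$ has more than an $\varepsilon$ fraction of its volume in $\{|\langle x,u\rangle|>h\}$. Then an algorithm as in Theorem 1.2 has $Q+1\ge1/(8\eta)$.*

*Proof.* Fix oracles for $\mathcal K_0$ in which $\mathrm{SEP}(x)$, for $x\notin\mathcal K_0$, returns the supporting half-space at the nearest point $\pi(x)\in\mathcal K_0$, with normal $x-\pi(x)$. Let $\mathrm{OPT}$ and $\mathrm{SEP}$ for $\mathcal K_u$ repeat the answer for $\mathcal K_0$ whenever that answer is valid.

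Call the execution on $\mathcal K_0$ the *reference run*. It is independent of $u$. We couple the execution on $\mathcal K_u$ to it, using the same internal randomness and a maximal coupling at each call to $\mathrm{SAMPLE}$. We bound the probability that the runs first differ at a given call.

- **OPT.** Let $x\in\mathcal K_0$ be the reference answer. If $|\langle x,u\rangle|<\delta$, then by (2) $x$ is a local maximizer over $\mathcal K_u$, and hence a global one. The probability is at most $\eta$.
- **SEP.** A positive answer stays valid. For a negative answer, $\pi(x)$ maximizes $\langle x-\pi(x),\cdot\rangle$ over $\mathcal K_0$, so the previous argument applies. The probability is at most $\eta$.
- **SAMPLE.** The measure $\nu_0$ in the reference run is independent of $u$, so $\mathbf Ew\le\eta$. By Lemma 3.1 the probability is at most $3\eta$.

So the two runs have the same output $S$, except with probability $3Q\eta$. We may assume $|S|\le s$.

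Suppose the reference output contains a point outside $\mathcal K_0$, and fix one such point. By the argument for $\mathrm{SEP}$, it also lies outside $\mathcal K_u$ except with probability $\eta$. The output is then invalid.

Otherwise $S\subseteq B$, and so $\mathbf E_u\sum_{v\in S}\langle v,u\rangle^2\le2s/d$. With probability at least $7/8$ the sum is at most $h^2$. In that case $\mathcal E(S)\subseteq\{|\langle x,u\rangle|\le h\}$, so more than an $\varepsilon$ fraction of $\mathcal K_u$ is uncovered.

The success probability is therefore at most $\frac18+(3Q+1)\eta$. Since it is at least $\frac12$, the lemma follows. ∎

### 3.2 Proof of Theorem 1.2

The second family needs a tail bound for sparse vectors, of the kind in [KS98].

**Lemma 3.3.** *Fix $k$ disjoint blocks of $b\ge3$ coordinates. Form $u$ by choosing, independently in each block, one uniformly random coordinate and setting it to $\pm k^{-1/2}$ with a random sign. All other coordinates are zero. Then for $|x|\le1$ and $r>0$,*
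$$\Pr[|\langle x,u\rangle|\ge r]\le2\exp\left(-\tfrac14r^2k\log b\right).$$

*Proof.* For $y\ge0$ we have
$$1+\frac{\cosh y-1}{b}\le e^{y^2/\log b}.$$
Indeed, if $y\ge\log b$, the left side is at most $e^y$. If $y\le\log b$, it is at most $1+y^2/\log^2b$, because $(\cosh y-1)/y^2$ is increasing.

Let $x_J$ be the restriction of $x$ to a block $J$. Comparing power series gives $\sum_{i\in J}(\cosh\theta x_i-1)\le\cosh(\theta|x_J|)-1$. Hence
$$\mathbf Ee^{\theta\sqrt k\langle x,u\rangle}=\prod_J\frac1b\sum_{i\in J}\cosh\theta x_i\le e^{\theta^2/\log b}.$$
Chernoff's bound finishes the proof. ∎

*Proof of Theorem 1.2.* Put $\lambda=q/(4d)\le1/4$, so that $(1-\lambda)^d\ge e^{-q/2}$. Recall that $\varepsilon\le e^{-q}$ and $h=4\sqrt{s/d}\ge4$. For a set $F$ write $F^\pm=\{x\in F:\pm\langle x,u\rangle>0\}$.

**A spike in a random direction.** Take $P=\mathbb R^d$, $\delta=\lambda/h$, and $u$ uniform on the sphere. By convexity, $\mathcal K_u$ contains the two sets
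$$(1-\lambda)\mathcal K_u^\pm\pm\lambda u/\delta=(1-\lambda)\mathcal K_u^\pm\pm hu.$$
They are disjoint and lie in $\{|\langle x,u\rangle|>h\}$. Together they make up a fraction $(1-\lambda)^d>\varepsilon$ of the volume.

The standard bound on spherical caps gives $\eta\le2e^{-d\delta^2/18}$, and $d\delta^2=q^2/(256s)$. By Lemma 3.2,
$$Q+1\ge\tfrac1{16}\exp(cq^2/s).\tag{3}$$

**A sparse spike inside a cross-polytope.** Take
$$P=\frac{\sqrt d}{4}B_1,\qquad\delta=\frac1{2h},\qquad k=\Big\lfloor\frac{q^2}{4096\,s}\Big\rfloor\ge1,\qquad b=\lfloor d/k\rfloor,$$
and draw $u$ as in Lemma 3.3. Since $kb\ge d/2$, we have $\mathbf Euu^\top\preceq\frac2dI$. Also $b\ge2048\,ds/q^2\ge ed/q$, so $\log b\ge\ell$.

A uniform point of $B_1$ has mean squared norm $2d/((d+1)(d+2))\le2/d$. For $P$ the mean squared norm is therefore at most $1/8$. By Markov's inequality, $F=P\cap\frac12B$ has at least half the volume of $P$.

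We claim that the two sets $(1-\lambda)F^\pm\pm hu$ lie in $\mathcal K_u$. They lie in $\frac12B\pm\frac12u/\delta$, and hence in the convex hull that defines $\mathcal K_u$. Moreover,
$$\|hu\|_1=h\sqrt k\le\frac{q}{16\sqrt d}=\lambda\frac{\sqrt d}4,$$
so $hu\in\lambda P$. Thus they also lie in $(1-\lambda)P+\lambda P=P$, which proves the claim.

Since $\mathcal K_u\subseteq P$, the fraction of $\mathcal K_u$ in $\{|\langle x,u\rangle|>h\}$ is at least $\frac12e^{-q/2}$. This exceeds $\varepsilon$ because $q\ge64$.

Lemma 3.3 gives $\eta\le2\exp(-\delta^2k\ell/36)$, where $\delta^2=d/(64s)$ and $k\ge q^2/(8192s)$. By Lemma 3.2,
$$Q+1\ge\tfrac1{16}\exp(c\,q^2d\,\ell/s^2).\tag{4}$$
The geometric mean of (3) and (4) is the stated bound. ∎

## 4 Finding Heavy-Tailed Directions

In this section $X\sim\mu$ has a compactly supported log-concave density, $\mathbf EXX^\top\preceq I$, and
$$R=\sigma_q(X)\ge C_3\sqrt d.$$
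Some marginal of $X$ thus reaches far beyond the typical norm of $X$. Our goal is to find a direction in which $X$ reaches $2\sqrt d$.

The universal constants are chosen in the following order. Lemma 4.1 provides $C_1$ and $C_2\ge1$, using only $C_3\ge4$. We set $\gamma=1/(128C_2^2)$. We then take $t=c_1/\ell$ with $c_1$ small, and finally take $C_3$ large.

For a symmetric matrix $M$, let $\mathcal T(M)$ be the positive part of $M-\frac\gamma2I$. The quantity $\|\mathcal T(M)\|_F$ is the Frobenius distance from $M$ to $\{M':M'\preceq\frac\gamma2I\}$. It is therefore a $1$-Lipschitz function of $M$.

> **Algorithm 1.**
> 1. Draw $X\sim\mu$ and a standard Gaussian $G$. Set $Y=tX+\sqrt tG$.
> 2. Draw $n=Cd^2$ pairs $x_i,x_i'$ of independent samples from $\mu_Y$.
> 3. Set $\widehat M=\frac t{2n}\sum_i(x_i-x_i')(x_i-x_i')^\top$.
> 4. Draw a standard Gaussian $g$ and return $w=\mathcal T(\widehat M)g$.

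**Theorem 4.1.** *With probability at least $c\exp(-Cq^2\ell/R^2)$, the output of Algorithm 1 is nonzero and satisfies $\|\langle w,X\rangle\|_q\ge2\sqrt d\,|w|$. Here the norm is computed with $w$ fixed and $X\sim\mu$.*

The far tail of $X$ may have probability $e^{-q}$, so waiting for a sample from it is too expensive. We show that moving $\mu$ a small part of the way toward the tail already makes the heavy direction visible in the covariance of the tilt. This short move has small relative entropy, so the same covariance occurs by chance often enough. The proof uses three lemmas.

**Lemma 4.1.** *There is a unit vector $u$ with*
$$\|\langle w,X\rangle\|_q\ge R\,|\langle w,u\rangle|\quad\text{for all }w,\tag{5}$$
*and a bounded random vector $\Phi$, defined jointly with $X$, such that*
$$\mathbf E\langle u,\Phi\rangle\ge R/4,\qquad\mathbf E|\Phi|^2\le C_2^2R^2,\qquad D(X+\tau\Phi\,\|\,X)\le C_1q\tau\quad(0\le\tau\le1).$$

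*Proof.* Let $u$ attain the maximum defining $R$. Let $z$ be a supporting functional at $u$ of the norm $w\mapsto\|\langle w,X\rangle\|_q$. Then $|z|\le R$ and $\langle z,u\rangle=R$, so $z=Ru$. This gives (5).

Apply the Paley–Zygmund inequality to $|\langle u,X\rangle|^q$, bounding its second moment by Theorem 2.1. We obtain $\Pr[|\langle u,X\rangle|\ge R/2]\ge\frac14C^{-q}$. After replacing $u$ by $-u$ if necessary, the half-space $H=\{\langle u,x\rangle\ge R/2\}$ has $\mu(H)\ge e^{-C_1q}$.

Let $X'$ have the law of $X$ conditioned on $H$, coupled optimally with $X$. Set $\Phi=X'-X$. Since $D(X'\|X)\le C_1q$, the entropy bound follows from Theorem 2.5. Since $|\mathbf EX|\le1$, we have $\mathbf E\langle u,\Phi\rangle\ge R/2-1\ge R/4$. Finally, Theorems 2.1 and 2.2 give
$$\mathbf E|X'|^2\le\left(\frac{\mathbf E|X|^{2q}}{\mu(H)}\right)^{1/q}\le C(\sqrt d+R)^2.$$
Together with $\mathbf E|X|^2\le d\le R^2$, this bounds $\mathbf E|\Phi|^2$. ∎

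Write $M(y)=tA(y)$, so that $0\preceq M(y)\preceq I$.

**Lemma 4.2.** *With probability at least $c\exp(-Cq^2\ell/R^2)$, the vector $Y=tX+\sqrt tG$ satisfies*
$$u^\top M(Y)u\ge\gamma\qquad\text{and}\qquad\|\mathcal T(M(Y))\|_F^2\le C\Big(\frac{q^2}d+\frac{q^2\ell}{R^2}\Big).\tag{6}$$

*Proof.* Take $G$ independent of $(X,\Phi)$. Define $X_\tau=X+\tau\Phi$ and $Y_\tau=tX_\tau+\sqrt tG$, so that $Y_0=Y$. Put
$$\alpha=\frac{128C_1q}{tR^2},\qquad\beta=C_1q\alpha=\frac{128C_1^2}{c_1}\cdot\frac{q^2\ell}{R^2}.$$
Since $q\ell\le d$, we have $\alpha\le1$ when $C_3$ is large.

*Entropy.* Let $\nu_{\tau,y}$ be the law of $X_\tau$ given $Y_\tau=y$. The pairs $(X_\tau,Y_\tau)$ and $(X,Y)$ are produced by the same Gaussian channel. The chain rule therefore gives, for $\tau\le\alpha$,
$$D(Y_\tau\|Y)+\mathbf E\,D(\nu_{\tau,Y_\tau}\|\mu_{Y_\tau})=D(X_\tau\|X)\le\beta.\tag{7}$$

*The variance along $u$ becomes large.* By (7), Lemma 2.1(2) and Jensen's inequality,
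$$\mathbf E\langle u,X_\alpha-a(Y_\alpha)\rangle\le\sqrt{2\beta/t}=\alpha R/8.$$
On the other hand, $\mathbf Ea(Y_0)=\mathbf EX$ and $\mathbf E\langle u,X_\alpha-X\rangle\ge\alpha R/4$. Using $\nabla a=A$, we get
$$\frac{\alpha R}8\le\mathbf E\langle u,a(Y_\alpha)-a(Y_0)\rangle=\int_0^\alpha\mathbf E\langle M(Y_\tau)u,\Phi\rangle\,d\tau.$$
Fix $\tau\in[0,\alpha]$ at which the integrand is at least $R/8$. By Cauchy–Schwarz and $M^2\preceq M$,
$$\mathbf E\,u^\top M(Y_\tau)u\ge\mathbf E|M(Y_\tau)u|^2\ge\frac1{64C_2^2}=2\gamma.$$
The variable $u^\top M(Y_\tau)u$ lies in $[0,1]$. It is thus at least $\gamma$ with probability at least $\gamma$.

*Few other variances are large.* Choose $c_1$ so that $3t\le\gamma/2$ and the bound in Lemma 2.2 is at most $de^{-2\ell}\le q^2/d$. Only eigenvalues of $A$ that are at least $3$ contribute to $\|\mathcal T(M)\|_F^2$, and each contributes at most $1$. Hence $\mathbf E\|\mathcal T(M(Y_0))\|_F^2\le q^2/d$.

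Since $Y_\tau-Y_0=t\tau\Phi$, Lemma 2.1(3) gives
$$\mathbf E\|M(Y_\tau)-M(Y_0)\|_F^2\le8t\alpha^2C_2^2R^2\le C\beta.$$
The Lipschitz property now yields $\mathbf E\|\mathcal T(M(Y_\tau))\|_F^2\le2q^2/d+C\beta$.

By Markov's inequality, with a large enough constant in (6), $Y_\tau$ satisfies both parts of (6) with probability at least $\gamma/2$. By (7) and (1), $Y$ satisfies them with probability at least $\exp(-2(\beta+\log2)/\gamma)$. ∎

**Lemma 4.3.** *Let $N$ be symmetric with $\|N\|\le1$, let $u$ be a unit vector with $|Nu|\ge\zeta$, and let $0<\omega\le\zeta/2$. For a standard Gaussian $g$,*
$$\Pr\big[|\langle Ng,u\rangle|\ge\omega|Ng|>0\big]\ge c\exp\big(-16\omega^2\|N\|_F^2/\zeta^2\big).$$

*Proof.* Write $g=\xi\,Nu/|Nu|+g^\perp$, where $g^\perp$ is orthogonal to $Nu$. Then $|\langle Ng,u\rangle|\ge\zeta|\xi|$ and $|Ng|\le|\xi|+|Ng^\perp|$.

Independently of $\xi$, we have $|Ng^\perp|\le2\|N\|_F$ with probability at least $3/4$. Put $\xi_0=4\omega\|N\|_F/\zeta\le2\|N\|_F$. If also $|\xi|\ge\xi_0$, then
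$$\frac{|\langle Ng,u\rangle|}{|Ng|}\ge\frac{\zeta\xi_0}{\xi_0+2\|N\|_F}\ge\omega.$$
Finally, $\Pr[|\xi|\ge\xi_0]\ge ce^{-\xi_0^2}$. ∎

*Proof of Theorem 4.1.* Condition on a value of $Y$ that satisfies (6). The matrix $\widehat M$ is an unbiased estimate of $M(Y)$. Theorem 2.1, applied to each coordinate, gives $\mathbf E|x_i-x_i'|^4\le Cd^2/t^2$. Hence $\mathbf E\|\widehat M-M(Y)\|_F^2\le Cd^2/n$.

For a large enough constant in $n$, we get $\|\widehat M-M(Y)\|_F\le\gamma/4$ with probability at least $1/2$. On this event $N=\mathcal T(\widehat M)$ satisfies
$$\|N\|\le1,\qquad|Nu|\ge u^\top\widehat Mu-\frac\gamma2\ge\frac\gamma4,\qquad\|N\|_F^2\le C\Big(1+\frac{q^2}d+\frac{q^2\ell}{R^2}\Big).$$

Apply Lemma 4.3 with $\zeta=\gamma/4$ and $\omega=2\sqrt d/R$. This is allowed when $C_3$ is large. Since $d\le R^2$, we have $\omega^2\|N\|_F^2\le C(1+q^2\ell/R^2)$. So with conditional probability at least $c\exp(-Cq^2\ell/R^2)$, the output has $|\langle w,u\rangle|\ge\omega|w|>0$. By (5), $\|\langle w,X\rangle\|_q\ge2\sqrt d\,|w|$.

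Multiplying the three probabilities proves the theorem. ∎

## 5 Small Spanners for Log-concave Distributions

We now construct the spanner. It has three parts. Random samples control the second moments, a barycentric spanner bounds the length of the search, and a third part is improved by exchanges.

> **Algorithm 2.**
> 1. Set $m=\lfloor s/3\rfloor$. Let $S_0$ be $m$ samples from $p$, let $S_1$ be given by Theorem 2.6, and let $S_2$ be a copy of $S_0$.
> 2. Let $S$ be the multiset union of $S_0,S_1,S_2$. Set $W=\sum_{v\in S}vv^\top$ and $\Lambda=\sqrt{m/2}\;W^{-1/2}$. Let $\mu$ be the law of $\Lambda x$ for $x\sim p$.
> 3. Run up to $\lceil C\log(s)\exp(Cq^2\ell/s)\rceil$ independent trials:
>    - Draw $w$ by Algorithm 1 for $\mu$ if $\varepsilon\ge e^{-d}$, and as a standard Gaussian otherwise.
>    - Call $\mathrm{OPT}(\pm\Lambda w)$. The trial *succeeds* if an answer $v$ has $\|v\|^2_{\mathcal E(S)}\ge4d/m$.
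> 4. If no trial succeeds, return $S$.
> 5. Otherwise add the successful $v$ to $S_2$. Delete from $S_2$ a point $v'$ that minimizes $v'^\top(W+vv^\top)^{-1}v'$. Go to step 2.

A sample from $\mu_y$ costs one call to $\mathrm{SAMPLE}$, with $f(x)=\exp(\langle y,\Lambda x\rangle-t|\Lambda x|^2/2)$.

*Proof of Theorem 1.3.* The output has size $2m+d\le s$.

**Number of exchanges.** Adding $v$ multiplies $\det W$ by at least $1+4d/m$. The numbers $v'^\top(W+vv^\top)^{-1}v'$, over the $m+1$ points of $S_2$, sum to at most $d$. The deletion therefore multiplies the determinant by at least $1-d/m$. As $d/m\le1/2$, the net factor is at least $1+d/m$.

Let $W_1=\sum_{v\in S_1}vv^\top$. Every $x\in\mathcal K$ has $x^\top W_1^{-1}x\le4d$, so $\operatorname{Tr}(W_1^{-1}W)\le4ds$. By the AM–GM inequality,
$$\det W_1\le\det W\le(4s)^d\det W_1.$$
There are thus at most $2m\log(4s)$ exchanges. This gives the stated bound on calls and operations.

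**Correctness.** It suffices to prove the following claim: outside an event of probability $1/10$, whenever $S$ is not a spanner of the required kind, each trial succeeds with probability at least $c\exp(-Cq^2\ell/s)$. Given the claim, choose the constants in step 3 large. A union bound over the rounds then shows that the algorithm stops at a bad $S$ with additional probability at most $1/10$.

Note that $\|x\|^2_{\mathcal E(S)}=2|\Lambda x|^2/m$. So a trial succeeds whenever
$$w\ne0\quad\text{and}\quad\max_{x\in\mathcal K}|\langle w,\Lambda x\rangle|\ge2\sqrt d\,|w|.\tag{8}$$

Suppose first that $\varepsilon\ge e^{-d}$, so that $\varepsilon=e^{-q}$. By Theorem 2.3, with probability at least $9/10$ we have $\sum_{v\in S_0}vv^\top\succeq\frac m2\mathbf E_pxx^\top$. Since $S_0$ never changes, $X\sim\mu$ then has $\mathbf EXX^\top\preceq I$ in every round.

Let $c_0$ be a small universal constant, and take $C_0$ so large that $c_0\sqrt m\ge C_3\sqrt d$. Suppose $\sigma_q(X)\le c_0\sqrt m$. For every $\theta>1$, Theorems 2.1 and 2.2 give
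$$(\mathbf E|X|^{\theta q})^{1/(\theta q)}\le C\big(\sqrt d+\theta\sigma_q(X)\big)\le2Cc_0\theta\sqrt m\le\frac\theta e\sqrt{m/2},$$
where the last inequality fixes $c_0$. By Markov's inequality, $\Pr[\|x\|_{\mathcal E(S)}\ge\theta]\le e^{-\theta q}=\varepsilon^\theta$.

Consequently, if $S$ is not an exp-volumetric spanner, then $\sigma_q(X)>c_0\sqrt m\ge C_3\sqrt d$. Theorem 4.1 applies. The maximum in (8) is at least $\|\langle w,X\rangle\|_q$, so (8) holds with probability at least $c\exp(-Cq^2\ell/s)$.

Suppose now that $\varepsilon<e^{-d}$, so that $q=d$ and $\ell=1$. If $S$ is not a volumetric spanner, some $x\in\mathcal K$ has $|\Lambda x|>\sqrt{m/2}$. Apply Lemma 4.3 with $N=I$, $\zeta=1$, $u=\Lambda x/|\Lambda x|$ and $\omega=\sqrt{8d/m}$. It shows that (8) holds with probability at least $c\exp(-Cd^2/s)$. This proves the claim. ∎

*Proof of Theorem 1.1.* Apply Theorems 1.2 and 1.3 with $s=Ld$. The function $q^2\ell/d$ is increasing in $q\in[\sqrt d,d]$, so it is at least $\frac12\log d$. The constant and polynomial prefactors are therefore absorbed into the exponent. ∎

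*Proof of Corollary 1.1.* Theorem 1.3 is polynomial in each of three cases: $s=C_0d$ with $q=O(\sqrt d)$; $s=\Theta(d+q^2)$; and $s=\Theta(d^2/\log d)$ with $\varepsilon=0$. This gives the upper bounds.

If $q^2/d$ is unbounded, so is $q^2\ell/(d\log d)$. Indeed, $\ell\ge\frac14\log d$ when $q\le d^{3/4}$, and $q^2/d\ge\sqrt d$ otherwise. Theorem 1.1 now gives item 1.

Every spanner must span $\mathbb R^d$, so $s\ge d$. Theorem 1.2 implies $s\ge cq^2/\log(Q+2)$. This gives item 2 and, with $\varepsilon=0$, the first part of item 3. For the last part, repeating each point of a $\rho$-ratio spanner $\lceil\rho^2\rceil$ times produces an exact spanner. ∎

**Discussion:** The exponents in Theorems 1.2 and 1.3 agree up to constants for linear size at every $\varepsilon$ covered by Theorem 1.2, and for all sizes covered by both theorems when $\log(1/\varepsilon)=\Omega(d)$. In the remaining range they differ by a factor $O(\min\{\ell,s/d\})$, which we have not closed. In particular, it remains open whether polynomially many calls always achieve size $O(q\sqrt d+q^2/\log d)$ for $q\ge\sqrt d$. The lower bounds concern oracle access, and a decision set with explicit structure may admit a faster construction.

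## Appendix A. Counting large eigenvalues of a random tilt

We follow the multiscale argument of Guan [Gua24]; see also [KL25], where it gives a bound of the form $Cd\exp(-t^{-c})$ for isotropic measures. Inserting Theorem 2.4 improves the exponent to $c/t$. We give the details, since we need this exponent under the weaker assumption $\operatorname{Cov}(\mu)\preceq I$.

Let $Y_t=tX+B_t$, where $B_t$ is a Brownian motion independent of $X$. Let $a_t,A_t$ be the mean and covariance of the tilt with parameters $(t,Y_t)$. Let $\lambda_i$ be the eigenvalues of $A_t$, and let $\xi_{ijk}$ be the centered third moments of this tilt in a corresponding orthonormal eigenbasis.

We use the standard Itô formula for stochastic localization (see [Gua24, KL25]). For $f\in C^2$,
$$\frac d{dt}\mathbf E\operatorname{Tr}f(A_t)=\mathbf E\Big[\frac12\sum_{i,j,k}\xi_{ijk}^2\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}-\sum_i\lambda_i^2f'(\lambda_i)\Big].\tag{9}$$
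The quotient is read as $f''(\lambda_i)$ when $\lambda_i=\lambda_j$. All terms are bounded, because $\mu$ has compact support.

Define $\varphi(x)=e^x$ for $x\le0$ and $\varphi(x)=1+x+x^2/2$ for $x\ge0$.

**Lemma A.1.** *Let $f(\lambda)=\varphi(\kappa(\lambda-r))$, with $\kappa>0$ and $2\le r\le3$. Then, for a universal $C_4$,*
$$\frac d{dt}\mathbf E\operatorname{Tr}f(A_t)\le C_4\big(\kappa^2+1/t\big)\,\mathbf E\operatorname{Tr}f(A_t).$$

*Proof.* The function $f$ is increasing, so the last sum in (9) may be dropped. Since $f''$ is nonnegative and nondecreasing, the quotient is at most $f''(\max\{\lambda_i,\lambda_j,\lambda_k\})$.

Theorem 2.4 says that $\sum_{j,k}\xi_{ijk}^2/(\lambda_i\lambda_j\lambda_k)\le8$ for each $i$. By the symmetry of $\xi$, the first term in (9) is therefore at most
$$\frac32\sum_if''(\lambda_i)\sum_{j,k:\ \lambda_j,\lambda_k\le\lambda_i}\xi_{ijk}^2\le12\sum_i\lambda_i^3f''(\lambda_i).$$

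For $\lambda\le6$ we have $\lambda^3f''(\lambda)\le216\kappa^2f(\lambda)$. For $6\le\lambda\le1/t$ we have $f''(\lambda)=\kappa^2$ and $f(\lambda)\ge\kappa^2\lambda^2/8$, so $\lambda^3f''(\lambda)\le8f(\lambda)/t$. Since $A_t\preceq I/t$, these cases cover all eigenvalues. ∎

*Proof of Lemma 2.2.* Call the final time $T$, and put $c_2=1/(16C_4)$. For $j\ge0$ define
$$t_j=4^{-j}T,\qquad\kappa_j=\frac{c_22^j}T,\qquad r_0=3,\qquad r_{j+1}=r_j-\frac{j+1}{2^{j+2}}.$$
The decrements sum to $1$, so $r_j\in[2,3]$. Let $f_j(\lambda)=\varphi(\kappa_j(\lambda-r_j))$ and $F_j=\mathbf E\operatorname{Tr}f_j(A_{t_j})$. Since $f_0\ge1$ on $[3,\infty)$, it suffices to bound $F_0$.

For $\lambda\le r_{j+1}$ we have $f_j(\lambda)\le e^{-c_2(j+1)/(4T)}$. For $\lambda\ge r_{j+1}$ we have $f_j(\lambda)\le f_{j+1}(\lambda)$. Integrating Lemma A.1 over $[t_{j+1},t_j]$ thus gives
$$F_j\le\Gamma\big(de^{-c_2(j+1)/(4T)}+F_{j+1}\big),\qquad\Gamma=\exp\big(C_4c_2^2/T+C_4\log4\big).$$
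When $T$ is below a universal constant, $\Gamma\le e^{c_2/(8T)}$. Iterating,
$$F_0\le d\sum_{j\ge1}e^{-c_2j/(8T)}+\limsup_{j\to\infty}\Gamma^jF_j.$$

We show that the last term is zero. In this step constants may depend on $\mu$, $d$ and $T$. The covariance of the tilt is continuous in $(t,y)$ and is at most $I$ at $(0,0)$. So there is $\rho>0$ such that it is at most $\frac32I$ whenever $t,|y|\le\rho$.

For large $j$, on the event $|Y_{t_j}|\le\rho$ we get $\operatorname{Tr}f_j(A_{t_j})\le de^{-\kappa_j/2}$. The complementary event has probability $\exp(-\Omega(4^j))$, because $X$ is bounded. On that event, $\operatorname{Tr}f_j(A_{t_j})\le d\varphi(\kappa_j/t_j)=O(64^j)$. Hence $F_j$ decays faster than any exponential in $j$.

It follows that $F_0\le de^{-c_2/(16T)}$ for all $T$ below a universal constant. ∎
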